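# Exponential convergence of the LMI relaxations for MAX-CUT problems of low rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the maximization over $\{-1,1\}^n$ of a positive semidefinite quadratic form of rank $r$, and Lasserre's hierarchy $\{\mathbb{Q}_i\}$ of LMI relaxations for this problem. We show that the relative error of $\mathbb{Q}_i$ is at most $\varepsilon\le 1/2$ as soon as $i\ge Cr\log^4(2r)\log(1/\varepsilon)$, independently of $n$ and of the entries of the form. For $r\ge4$ this rate is optimal up to the logarithmic factors in $r$: the worst-case error is at least $c\,r^{-4}2^{-Ci/r}$. In particular, no fixed relaxation is exact on all problems of rank four. For $r\le2$, the relaxation $\mathbb{Q}_2$ is always exact.

## 1 Introduction

This paper is concerned with the quadratic program

$$\mathbb{P}\mapsto p^*:=\max_{x\in\mathbb{R}^n}\{x'Ax\mid x_j^2=1,\ j=1,\dots,n\},\tag{1}$$

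where $A$ is positive semidefinite (psd) of rank at most $r$. The diagonal of $A$ only contributes a constant, so every MAX-CUT problem with signed weights has this form for some $r\le n$. For fixed $r$, the problem is solved in polynomial time by listing the vertices of a zonotope (Allemand et al. [1], Ferrez et al. [6]).

Lasserre [12] introduced the relaxations $\mathbb{Q}_i$, found $\mathbb{Q}_2$ exact on a sample of small MAX-CUT problems, and expressed the hope that low orders would suffice for a large class of problems. Without a restriction on the rank, the order needed for exactness in the worst case is $\lceil n/2\rceil$ (Laurent [13], Fawzi, Saunderson and Parrilo [5]), while $\mathbb{Q}_1$ is within a factor $\pi/2$ (Nesterov [16]). The general error bounds of Slot and Laurent [18] require an order proportional to $n$. Low rank is a natural setting for Lasserre's hope, and there the conditioning method of Barak, Raghavendra and Steurer [3] and Guruswami and Sinop [9] gives accuracy $\varepsilon$ at an order polynomial in $r/\varepsilon$. For comparison, the optimal worst-case rate for polynomials on the continuous hypercube is only $i^{-4}$, according to the recent announcement [20].

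We determine the rate for (1). Let $\gamma(i,r)$ be the supremum of $(\sup\mathbb{Q}_i-p^*)/p^*$ over all $n$ and all nonzero psd matrices $A$ of rank at most $r$. With absolute constants $c,C>0$, we prove that

$$\gamma(i,r)\le 2^{-i/(Cr\log^4(2r))}\qquad\text{for } i\ge Cr\log^4(2r),$$

$$\gamma(i,r)\ge c\,r^{-4}\,2^{-Ci/r}\qquad\text{for } r\ge4,\ i\ge1.$$

Thus, for every fixed $r\ge4$, the worst-case error is $2^{-\Theta(i)}$: each additional digit of accuracy costs a bounded number of levels, whatever the dimension, but no level is exact on the whole class. We also prove that $\gamma(2,2)=0$. For $r=3$ only the upper bound is obtained.

Both bounds come from viewing a certificate as a search procedure that reads a few coordinates of $x$. The upper bound combines localization, as used for learning halfspaces [2], with the variance-reduced estimator of Johnson and Zhang [11] and a chaining argument in the style of Rudelson and Vershynin [17]. The lower bound hides the knapsack obstruction of Grigoriev [8] and Laurent [13] at a position that only a binary search can locate. It is related in spirit to lower bounds for ordered search [4], [10].

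## 2 Notation, Definitions and Preliminaries

Logarithms are in base 2, $\Lambda:=\log(2r)$, and $c,C$ are positive absolute constants that may change from line to line. The Euclidean norm is $|\cdot|$, and $B(a,R)$ is the closed ball with center $a$ and radius $R$.

Functions on $\{-1,1\}^n$ are identified with multilinear polynomials, and $\Sigma_i$ is the cone of sums of squares of polynomials of degree at most $i$. After the substitutions $x_j^2=1$, the relaxation of [12] reads

$$\mathbb{Q}_i:\qquad \sup\{L(x'Ax)\mid L(1)=1,\ L\ge0\text{ on }\Sigma_i\},\tag{2}$$

where $L$ is a linear functional on polynomials of degree at most $2i$. The last condition says that the moment matrix of order $i$ is psd.

Let $\mathcal{C}_D$ be the cone generated by the functions $1_Uq^2$, where $q$ is affine and $U$ is a subcube obtained by fixing at most $D$ coordinates. Since $1_Uq^2=(1_Uq)^2$, we have $\mathcal{C}_D\subset\Sigma_{D+1}$. Write $g\le_D g'$ when $g'-g\in\mathcal{C}_D$. An affine function that is nonnegative on the cube belongs to $\mathcal{C}_0$, being a nonnegative combination of $1$ and of the idempotents $(1\pm x_j)/2$.

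A *procedure of depth $D$* makes finitely many random choices and reads, adaptively, at most $D$ coordinates of $x$. A complete record $o$ of its choices and of the answers determines a subcube $U_o$ and the probability $\pi_o$ of the choices. If $G_o(x)$ is a function attached to each record, its expectation is the polynomial

$$\mathbf{E}\,G:=\sum_o\pi_o1_{U_o}G_o,\qquad\text{where }\sum_o\pi_o1_{U_o}=1 .$$

Clearly,

$$G_o\le_{D'}G'_o\ \text{ for all }o\quad\Longrightarrow\quad \mathbf{E}\,G\le_{D+D'}\mathbf{E}\,G'.\tag{3}$$

In this section and the next, normalize $p^*=1$ and write

$$x'Ax=|z(x)|^2,\qquad z(x):=\sum_jx_jb_j,\quad b_j\in\mathbb{R}^r .$$

Variables with $b_j=0$ are discarded. Put $\beta_j:=|b_j|$ and $f:=1-|z|^2$, which is nonnegative on the cube. For $w\in\mathbb{R}^r$, define

$$d_j(w):=|b_j'w|/\beta_j,\qquad v_j(w):=\operatorname{sign}(b_j'w),\qquad e_j^w(x):=(1-v_j(w)x_j)/2,$$

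with $\operatorname{sign}0=1$. Thus $d_j(w)$ is the distance from $w$ to the hyperplane $b_j^\perp$, and $e_j^w$ indicates that $x_j$ disagrees with the side on which $w$ lies. Further, let

$$h(w):=\sum_j|b_j'w|,\qquad s(w):=1+|w|^2-2h(w).$$

As $h(w)=w'z(v(w))\le|w|$, we have $s(w)\ge(|w|-1)^2\ge0$. The affine function $F_w(x):=1+|w|^2-2w'z(x)$ has the two expressions

$$F_w=f+|w-z|^2=s(w)+4\sum_j\beta_jd_j(w)e_j^w.\tag{4}$$

From the first one, and because $F_u$ and $F_w$ are affine,

$$F_u\le_0 2F_w+2|u-w|^2 .\tag{5}$$

Evaluating (5) at $x=v(w)$ gives $s(u)\le2s(w)+2|u-w|^2$.

Only a small weight of hyperplanes can pass near a point where $s$ is small.

**Proposition 2.1** *For all $w\in\mathbb{R}^r$ and $\rho>0$,*

$$\rho\sum_{d_j(w)\le\rho}\beta_j\le s(w)+4r\rho^2.\tag{6}$$

*If $s(w)\le4r\rho^2$ and $R\ge\rho$, then*

$$\sum_{d_j(w)\le R}\frac{\beta_j}{d_j(w)+\rho}\le16r\,\bigl(2+\log(R/\rho)\bigr).\tag{7}$$

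**Proof:** Let $g$ be a standard Gaussian vector in $\mathbb{R}^r$. Then

$$0\le\mathbf{E}\,s(w+2\rho g)=s(w)+4r\rho^2-2\sum_j\beta_j\bigl(\mathbf{E}|d_j(w)+2\rho g_1|-d_j(w)\bigr).$$

Each bracket is nonnegative. It is at least $2\rho\sqrt{2/\pi}-\rho\ge\rho/2$ when $d_j(w)\le\rho$. This proves (6).

If $s(w)\le4r\rho^2$, then (6) shows that the hyperplanes within distance $\rho'\ge\rho$ have weight at most $8r\rho'$. So the indices with $d_j\le\rho$ contribute at most $8r$ to (7), and each shell $2^{l-1}\rho<d_j\le2^l\rho$ contributes at most $16r$. ∎

## 3 The rate of convergence

By (4), any procedure with output $\hat u\in\mathbb{R}^r$ gives the identity

$$f=\mathbf{E}\,F_{\hat u}-\mathbf{E}\,|\hat u-z|^2.\tag{8}$$

We shall construct one for which the first term certifiably dominates the second, up to $\varepsilon$. Three intermediate results are needed. The first replaces the hyperplanes that meet a small ball by a weighted sample.

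**Proposition 3.1** *Let $a\in\mathbb{R}^r$ and $\delta>0$ satisfy $s(a)\le4\delta^2$. Put $J:=\{j\mid d_j(a)\le\delta\}$ and $\varphi_j(w):=|b_j'w|-v_j(a)b_j'w$. There is a random vector $\omega\in\mathbb{R}_+^J$, taking finitely many values, such that:*

*(i) $\omega$ has at most $Cr\Lambda^4$ nonzero entries, and $\sum_j\omega_j\beta_j\le64r\Lambda\delta$;*

*(ii) $\mathbf{E}\,\omega_j\le2$ for all $j\in J$;*

*(iii) with probability one, $\left|\sum_{j\in J}(\omega_j-1)\varphi_j(w)\right|\le\delta^2/64$ for all $w\in B(a,\delta)$.*

**Proof:** Assume $J\ne\emptyset$. Write $d_j:=d_j(a)$, $\rho:=\delta/\sqrt r$ and $K:=\sum_{j\in J}\beta_j/(d_j+\rho)$. By (7), $K\le32r\Lambda$.

Draw $m$ independent indices from $J$ with probabilities $p_j:=\beta_j/((d_j+\rho)K)$. Let $\omega_j$ be the number of occurrences of $j$ divided by $mp_j$. Then $\mathbf{E}\,\omega_j=1$ and $\sum_j\omega_j\beta_j\le2K\delta$. It suffices to prove that the inequality in (iii) holds with probability at least $1/2$ for some $m\le Cr\Lambda^4$, since we may then condition on this event.

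With $y_j(w):=-v_j(a)b_j'(w-a)/\beta_j$, we have $\varphi_j=2\beta_j(y_j-d_j)_+$. Set

$$\Phi:=\sum_{j\in J}\varphi_j,\qquad \hat\Phi:=\sum_{j\in J}\omega_j\varphi_j=\frac{2K}{m}\sum_{\text{sample}}(d_j+\rho)(y_j-d_j)_+ ,$$

where the last sum counts multiplicities. Let $R\ge\delta$ and $w\in B(a,R)$. All the $\varphi_j$ are nonnegative, so

$$\Phi(w)\le h(w)+h(2a-w)-2h(a)\le s(a)+|w-a|^2\le5R^2.$$

Define

$$G(R):=\mathbf{E}\sup_{B(a,R)}\hat\Phi,\qquad \Delta(R):=\mathbf{E}\sup_{B(a,R)}|\hat\Phi-\Phi|,$$

so that $G(R)\le5R^2+\Delta(R)$.

We bound $\Delta(R)$ by symmetrization. Fix the sample and insert independent random signs in the sum defining $\hat\Phi$. The resulting process vanishes at $a$. On $B(a,R)$, its increments are subgaussian for the metric $(8KY/m)^{1/2}\|w-w'\|_*$, where

$$\|w\|_*:=\max_{\text{sample}}\frac{|b_j'w|}{\beta_j},\qquad Y:=\sup_{w\in B(a,R)}\ \frac Km\sum_{\text{sample},\ y_j(w)>d_j}(d_j+\rho)^2 .$$

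If $y_j(w)>d_j>\rho$, then $(d_j+\rho)^2\le2(d_j+\rho)\,(y_j(2w-a)-d_j)_+$. By (6), the terms with $d_j\le\rho$ contribute at most $32\delta^2$ in expectation. Hence

$$\mathbf{E}\,Y\le G(2R)+32\delta^2 .$$

For $0<t\le R$, the logarithm of the number of $\|\cdot\|_*$-balls of radius $t$ needed to cover $B(a,R)$ is at most $r\log(3R/t)$ by a volume comparison. It is also at most $CR^2\log(2m)/t^2$ by the dual Sudakov inequality [14, §3.3]. Use the first bound for $t\le R/\sqrt r$ and the second for larger $t$. Dudley's entropy integral [14, §11.1] is then at most $CR\Lambda\sqrt{\log(2m)}$, and we obtain

$$\Delta(R)\le\theta R\sqrt{G(2R)+32\delta^2},\qquad\theta:=C\Lambda\sqrt{K\log(2m)/m}.\tag{9}$$

Choose $m\le Cr\Lambda^4$ so that $\theta\le1/1024$.

We always have $\hat\Phi\le4K\delta R$ on $B(a,R)$, so $G(R)\le6R^2$ for large $R$. If $G(2R)\le6(2R)^2$, then (9) gives $\Delta(R)\le8\theta R^2$, and hence $G(R)\le6R^2$. Descending through the radii $R=2^l\delta$ yields $\Delta(\delta)\le\delta^2/128$. Markov's inequality concludes the proof. ∎

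The next result gives a procedure that competes with every fixed point $w$.

**Proposition 3.2** *For $0<\delta\le1$, there is a procedure of depth $D_1\le Cr\Lambda^4\log(2/\delta)$ whose output $u$ satisfies $|u|\le4$ and*

$$\mathbf{E}\,|u-w|^2\le_{D_1}\kappa F_w+\delta^2\qquad\text{for every }w\in\mathbb{R}^r,\tag{10}$$

*where $1\le\kappa\le C\Lambda$.*

**Proof:** Put $\delta_t:=2^{1-t}$, $T:=\lceil\log(2/\delta)\rceil$ and $a_0:=0$. Round $t=0,\dots,T-1$ is as follows.

If $s(a_t)>4\delta_t^2$, stop and return $u:=a_t$. Otherwise, draw $\omega$ from Proposition 3.1 for $(a_t,\delta_t)$, read the $x_j$ with $\omega_j>0$, and form

$$\hat z:=z(v(a_t))+\sum_{j\in J}\omega_j\,(x_j-v_j(a_t))\,b_j .$$

Let $a_{t+1}$ be the projection of $\hat z$ onto $B(a_t,\delta_t)$. If the procedure never stops, return $u:=a_T$. In all cases $|u-a_t|\le2\delta_t$ for each computed $a_t$, so $|u|\le4$.

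Consider an executed round and $w\in B(a_t,\delta_t)$. We have $\varphi_j(w)=0$ for $j\notin J$, and therefore

$$1+|w|^2-2w'\hat z=s(w)+2(\Phi-\hat\Phi)(w)+4\sum_{j\in J}\omega_j\beta_jd_j(w)e_j^w .$$

The projection satisfies $|a_{t+1}-w|^2\le|w-\hat z|^2-|a_{t+1}-\hat z|^2$. Apply the last identity at $w$ and at $a_{t+1}$, and use (iii), to get

$$|a_{t+1}-w|^2\le s(w)+4\sum_{j\in J}\omega_j\beta_jd_j(w)e_j^w+\delta_t^2/16 .$$

Here $d_j(w)\le2\delta_t$ for all $j\in J$. Let $\eta:=1/(4096r\Lambda)$. By (i), the terms with $d_j(w)\le\eta\delta_t$ contribute at most $\delta_t^2/16$ to the right side. Thus

$$|a_{t+1}-w|^2\le s(w)+4X_t+\delta_t^2/8,\qquad X_t:=\sum_{j\in J,\ \eta\delta_t<d_j(w)\le2\delta_t}\omega_j\beta_jd_j(w)e_j^w.\tag{11}$$

We use this definition of $X_t$ for every $w$, with $X_t:=0$ if no sample is drawn in round $t$. We claim that every record satisfies

$$|u-w|^2\le72\,s(w)+288\sum_tX_t+\delta^2.\tag{12}$$

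If $|w|>2$, then $|u-w|\le3|w|\le6\sqrt{s(w)}$. Otherwise, let $t$ be the last computed index with $|a_t-w|\le\delta_t$. There are three cases.

- If $t=T$, then $|u-w|\le\delta$.
- If the procedure stops at $a_t$, then $4\delta_t^2<s(a_t)\le2s(w)+2\delta_t^2$, so $|u-w|^2\le s(w)$.
- Otherwise $|a_{t+1}-w|>\delta_t/2$. By (11), $\delta_t^2\le8s(w)+32X_t$, while $|u-w|\le3\delta_t$.

This proves (12).

Both sides of (12) are constant on the subcube of the record, so the inequality between their expectations holds in the sense $\le_{D_1}$. Apply (ii) conditionally on the earlier rounds. By (3),

$$\mathbf{E}\,X_t\le_{D_1}2\sum_{\eta\delta_t<d_j(w)\le2\delta_t}\beta_jd_j(w)e_j^w .$$

Each index $j$ occurs for at most $\log(4/\eta)\le C\Lambda$ values of $t$. Summing over $t$ and using (4) gives (10). ∎

One further round of sampling turns the factor $\kappa$ into a small one.

**Proposition 3.3** *Let $|u|\le4$ and $0<\delta,\theta\le1$. There is a procedure of depth at most $Cr\theta^{-1}\log(2r/\delta)$ whose output $\hat u$ satisfies*

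$$\mathbf{E}\,|\hat u-z|^2\le_0\theta\,(F_u+\delta^2).\tag{13}$$

**Proof:** Write $d_j,v_j,e_j$ for the quantities at $u$. Put

$$\rho^2:=(s(u)+\delta^2)/r,\qquad K:=\sum_j\frac{\beta_j}{d_j+\rho},\qquad p_j:=\frac{\beta_j}{(d_j+\rho)K}.$$

Since $d_j\le4$, (7) gives $K\le Cr\log(2r/\delta)$. Draw $m:=\lceil20K/\theta\rceil$ independent indices with probabilities $p_j$, and return

$$\hat u:=z(v)-\frac2m\sum_{\text{sample}}\frac{v_je_j}{p_j}\,b_j .$$

For each $x$, this is an unbiased estimator of $z(x)$, and

$$m\,\mathbf{E}\,|\hat u-z|^2=4K\sum_j\beta_j(d_j+\rho)e_j-|z-z(v)|^2 .$$

The last term is a sum of squares of affine functions. By (4) and (6),

$$\sum_j\beta_j(d_j+\rho)e_j\le_0 2\sum_j\beta_jd_je_j+\rho\sum_{d_j\le\rho}\beta_j\le_0 5(F_u+\delta^2),$$

and (13) follows. ∎

**Theorem 3.4** *Let $A$ be psd of rank at most $r$, and let $0<\varepsilon\le1/2$. If $i\ge Cr\log^4(2r)\log(1/\varepsilon)$, then*

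$$(1+\varepsilon)p^*-x'Ax\in\Sigma_i,\qquad\text{and so}\qquad p^*\le\sup\mathbb{Q}_i\le(1+\varepsilon)p^*.$$

**Proof:** Assume $A\neq0$ and $p^*=1$. Take $\delta:=\sqrt\varepsilon$ and $\theta:=1/(2+2\kappa)$. Run the procedure of Proposition 3.2 to get $u$, and then that of Proposition 3.3 to get $\hat u$. The total depth is $D\le Cr\Lambda^4\log(1/\varepsilon)$.

By (3), (5) and (10), for every fixed $w$,

$$\mathbf{E}\,F_u\le_{D}(2+2\kappa)F_w+2\delta^2 .$$

Now take for $w$ the final output of an *independent* run of the same procedure, and average over that run. By (3),

$$\mathbf{E}\,F_u\le_{2D}(2+2\kappa)\,\mathbf{E}\,F_{\hat u}+2\delta^2 .$$

Together with (13), this yields

$$\mathbf{E}\,|\hat u-z|^2\le_{D}\theta\,(\mathbf{E}\,F_u+\delta^2)\le_{2D}\mathbf{E}\,F_{\hat u}+3\theta\delta^2 .$$

As $3\theta\le1$, identity (8) gives $f+\varepsilon\in\mathcal{C}_{2D}\subset\Sigma_{2D+1}$. ∎

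## 4 A lower bound

In this section we use $k$ groups of $0$-$1$ variables $\xi_{aj}$, with $a=1,\dots,k$ and $j=0,\dots,N-1$. Here $N=2^\ell$, and $n=kN$. For $t\in\{0,\dots,N-1\}^k$, the *staircase* $\xi(t)$ is defined by $\xi_{aj}(t)=1$ if and only if $j<t_a$. A *box* is a product of $k$ intervals of integers.

We first show that a bounded polynomial of low degree has a sparse expansion on the staircases.

**Proposition 4.1** *Let $\psi$ be a multilinear polynomial of degree at most $i$, with values in a Euclidean space, such that $|\psi|\le M$ on $\{0,1\}^n$. Then $t\mapsto\psi(\xi(t))$ is a sum of at most $\binom{k\ell+i}{i}$ functions of the form*

$$\sum_{Q}c_Q1_Q(t),\qquad\sum_Q|c_Q|^2\le(121^iM)^2,\tag{14}$$

*where, in each of these functions, $Q$ ranges over pairwise disjoint boxes.*

**Proof:** We first check that

$$|\psi(\zeta)|\le121^iM\qquad\text{for complex }\zeta\text{ with all }|\zeta_{aj}|\le1.\tag{15}$$

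Write $2\zeta-\mathbf 1=p+\sqrt{-1}\,q$, where $p,q$ are real, $\|p\|_\infty\le3$ and $\|q\|_\infty\le2$. By multilinearity, $\psi$ is bounded by $M$ on $[0,1]^n$. Hence the polynomial

$$(\alpha,\alpha')\mapsto\psi\bigl(\tfrac12\mathbf 1+\tfrac1{10}(\alpha p+\alpha'q)\bigr)$$

is bounded by $M$ on $[-1,1]^2$. By Bernstein's inequality, a univariate polynomial of degree $i$ bounded by $1$ on $[-1,1]$ is bounded by $(2|\alpha|+1)^i$ at any complex $\alpha$. Apply this in each variable, after taking the scalar product with a unit vector, and evaluate at $(5,5\sqrt{-1})$. This gives (15).

In each group, the dyadic intervals of length $2^{\ell-l}$ are said to be of level $l$, for $l=1,\dots,\ell$. Call such an interval $I$ *right* if it is the right half of its parent, and let $I^-$ be the other half. The set $\{j<t_a\}$ is the disjoint union of the $I^-$ over the right intervals $I$ containing $t_a$.

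Introduce a variable $\zeta_I$ for every right interval of every group, and set

$$P(\zeta):=\psi\Bigl(\sum_I\zeta_I1_{I^-}\Bigr).$$

Then $\psi(\xi(t))$ is the value of $P$ when $\zeta_I=1$ for the intervals containing the corresponding $t_a$, and $\zeta_I=0$ for the others. Under this substitution, a monomial vanishes identically unless its intervals are nested within each group. In that case it becomes the indicator of a box.

The *type* of a monomial is the list of its degrees in each group and each level. There are at most $\binom{k\ell+i}{i}$ types. Fix one, and call a level of a group *active* if its degree is positive. A nested monomial of this type uses exactly one interval at each active level, and it is determined by its smallest interval in each group. So distinct nested monomials of this type give disjoint boxes.

Call $I$ *admissible* if it is a right interval at an active level and all its ancestors at active levels are right. The nested monomials of our type involve only admissible intervals.

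The sets $I^-$, for $I$ admissible, are pairwise disjoint. This is clear within one level. If $J$ is at a smaller level than $I$ in the same group, then $I^-$ lies in a right interval of the level of $J$, whereas $J^-$ is a left interval of that level.

Set the inadmissible variables to zero. By disjointness and (15), the resulting polynomial is bounded by $121^iM$ when all its variables have modulus one. Parseval's identity bounds the sum of the squared norms of its coefficients by $(121^iM)^2$, which is (14). ∎

We also use the following result of Grigoriev [8] and Laurent [13]. For $k=2d$, there is a linear functional $\mathcal{E}$ on the functions of $y\in\{0,1\}^k$ such that

$$\mathcal{E}(1)=1,\qquad\mathcal{E}(q^2)\ge0\ \text{ if }\deg q\le d,\qquad\mathcal{E}\Bigl(\bigl(\textstyle\sum_ay_a-d+\frac12\bigr)^2\Bigr)=0.\tag{16}$$

Every character $\chi$ of this cube is a product $\chi_1\chi_2$ of two characters of degree at most $d$, and $1\pm\chi=(\chi_1\pm\chi_2)^2/2$. Hence $|\mathcal{E}(\chi)|\le1$, and so $|\mathcal{E}(g)|\le2^k\max|g|$ for every function $g$.

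**Theorem 4.2** *There is an absolute constant $\alpha>0$ with the following property. Let $k\ge4$ be even, $\ell\ge128$ and $n=k2^\ell$. There is a psd matrix $A$ of size $n+1$ and rank at most $k$, with integer entries of absolute value at most $256n^8$, such that*

$$\sup\mathbb{Q}_i-p^*\ge\max\Bigl\{1,\ \frac{p^*}{128n^4}\Bigr\}\qquad\text{for all }1\le i\le\alpha k\ell.\tag{17}$$

*Consequently, $\gamma(i,r)\ge c\,r^{-4}2^{-Ci/r}$ for all $r\ge4$ and $i\ge1$.*

**Proof:** Write $k=2d$, so that $d\ge2$. Choose an integer $\tau_0$ such that the set

$$\mathcal{T}:=\Bigl\{t\in\{0,\dots,N-2\}^k\ \Big|\ \sum_at_a=\tau_0\Bigr\}$$

has at least $(N/2)^k/(kN)$ elements. Put $\tau:=\tau_0+d-1$ and $m_a:=\sum_j\xi_{aj}$, and define

$$g(\xi):=k\sum_a\Bigl(\sum_j(2j+1)\xi_{aj}-m_a^2\Bigr)+\Bigl(\sum_am_a-\tau\Bigr)\Bigl(\sum_am_a-\tau-1\Bigr).\tag{18}$$

The brackets in the first sum are nonnegative and vanish on staircases. The last term is a product of consecutive integers. So $0\le g\le2n^2$ on the cube, and for $t\in\mathcal{T}$ and $y\in\{0,1\}^k$,

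$$g(\xi(t+y))=\Bigl(\sum_ay_a-d+\tfrac12\Bigr)^2-\tfrac14.\tag{19}$$

*Step 1: $g+1/8\notin\Sigma_i$.* Suppose that $g+1/8=|\psi|^2$ with $\deg\psi\le i$. Then $|\psi|\le2n$ on the cube. Write $\Psi(t):=\psi(\xi(t))$. Let $\Delta_S$ be the product of the forward differences in the coordinates $a\in S$, so that

$$\Psi(t+y)=\sum_S\Delta_S\Psi(t)\prod_{a\in S}y_a .$$

Let $|S|\ge d+1$ and let $Q$ be a box. Then $|\Delta_S1_Q|\le1$. Moreover, $\Delta_S1_Q(t)\neq0$ leaves at most two values for each $t_a$ with $a\in S$. Choose $d+1$ of these coordinates. The other $k-d-1\ge1$ coordinates have a prescribed sum on $\mathcal{T}$. Thus $\Delta_S1_Q$ is nonzero at no more than $2^{d+1}N^{k-d-2}$ points of $\mathcal{T}$.

For a function $\Psi_0$ of the form (14), at most $2^k$ of its boxes meet $t+\{0,1\}^k$. The Cauchy–Schwarz inequality therefore gives

$$\frac1{|\mathcal{T}|}\sum_{t\in\mathcal{T}}|\Delta_S\Psi_0(t)|^2\le k\,8^kN^{-d-1}\,(121^i\cdot2n)^2 .$$

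Let $H(t):=\sum_{|S|>d}|\Delta_S\Psi(t)|$. By Proposition 4.1 and the triangle inequality in $\ell^2(\mathcal{T})$, some $t\in\mathcal{T}$ satisfies

$$H(t)\le2^k\cdot2k^{3/2}8^{k/2}\binom{k\ell+i}{i}121^i\,N^{(1-d)/2}\le12^k\binom{k\ell+i}{i}121^i\,N^{-k/8}.$$

Choose $\alpha$ so small that $\binom{k\ell+i}{i}121^i\le2^{k\ell/16}$ whenever $i\le\alpha k\ell$. Since $\ell\ge128$, we get $H(t)\le21^{-k}$.

For this $t$, let $\Psi_{\rm low}(y)$ be the part of degree at most $d$ of $\Psi(t+y)$. By (19), $|\Psi(t+y)|\le k$. So $|\Psi(t+y)|^2$ and $|\Psi_{\rm low}(y)|^2$ differ by at most $2kH(t)+H(t)^2$. From (16) and (19),

$$-\tfrac18=\mathcal{E}\bigl(|\Psi(t+y)|^2\bigr)\ge-2^k(2k+1)\,21^{-k}>-\tfrac18,$$

a contradiction.

The constant $1$ is interior to $\Sigma_i$, by the identity for characters used above. Separating $g+1/8$ from $\Sigma_i$ thus gives a functional $L$, feasible in (2), with $L(g)\le-1/8$.

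*Step 2: the matrix $A$.* Put $x_{aj}:=2\xi_{aj}-1$ and $\sigma_a:=\sum_jx_{aj}$. The quadratic part of (18) is $-\sum_{a<b}(m_a-m_b)^2$. Hence, for a constant $g_0$,

$$4g=g_0+2w'x-q(x),\qquad q(x):=\sum_{a<b}(\sigma_a-\sigma_b)^2,\qquad w_{aj}:=k(2j+1)-2\tau-1 .$$

The form $q$ is psd of rank $k-1$. With $\mu:=4n^2$, we have $q\le n^2$ and $|w'x|\le\mu/2$ on the cube. Add a variable $x_0$, and let $A$ be the matrix of the form

$$\mu^2q(x)+(\mu^2x_0-w'x)^2 .$$

It is psd, has rank at most $k$, and has integer entries bounded by $\mu^4=256n^8$.

The form is even, so we may take $x_0=1$, where it equals

$$K-4\mu^2g+(w'x)^2,\qquad K:=\mu^4+\mu^2g_0 .$$

As $g\ge0$, we get $p^*\le K+\mu^2/4$. On the other hand, $L$ composed with the substitution $x_0=1$ is feasible for $\mathbb{Q}_i$ and has value at least $K+\mu^2/2$. Finally $p^*\le2\mu^4$, and (17) follows.

For the last statement, take $k:=2\lfloor r/2\rfloor$ and $\ell:=\max\{128,\lceil i/(\alpha k)\rceil\}$. ∎

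## 5 Examples

We now apply these results to particular classes of problems, beginning with the one case in which we obtain exactness.

### 5.1 Problems of rank two

**Proposition 5.1** *If $A$ is psd of rank at most $2$, then $\sup\mathbb{Q}_2=p^*$.*

**Proof:** Use the notation of Section 2 with $r=2$. After sign changes and a rotation, $z(1,\dots,1)=(1,0)$. Write $b_j=(\alpha_j,\alpha_j\lambda_j)$. This is possible because $|(1,0)-2b_j|\le1$ gives $\alpha_j\ge|b_j|^2>0$.

Let $\mu:=\sum_j\alpha_j\delta_{\lambda_j}$. Let $\nu$ be the law of $\tan\theta$ under the density $\frac12\cos\theta$ on $(-\pi/2,\pi/2)$. Both are probability measures with mean zero, and for all real $t$,

$$\int|\lambda-t|\,d\mu=h(-t,1)\le\sqrt{1+t^2}=\int|\lambda-t|\,d\nu .$$

So $\nu$ dominates $\mu$ in the convex order. By Strassen's theorem [19], $\nu=\sum_j\alpha_j\nu_j$, where $\nu_j$ is a probability measure with mean $\lambda_j$. The densities $\kappa_j:=\alpha_j\,d\nu_j/d\nu$, viewed as functions of $\theta$, are nonnegative and sum to one. Moreover,

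$$z(x)=\frac12\int_{-\pi/2}^{\pi/2}X(\theta)\,(\cos\theta,\sin\theta)\,d\theta,\qquad X(\theta):=\sum_j\kappa_j(\theta)x_j .$$

Extend $X$ by $X(\theta+\pi)=-X(\theta)$, and let $\Gamma(t):=\int_0^\pi X(\theta)X(\theta+t)\,d\theta$. Then $\Gamma(\pi-t)=-\Gamma(t)$, and

$$2|z|^2=\int_0^{\pi/2}\Gamma(t)\cos t\,dt .$$

Next, consider on $[0,\pi/2]$ the equation

$$m(t)=\tfrac12\cos t+\tfrac14\bigl(m(t/2)-m(\pi/2-t/2)\bigr).$$

Its right side is a contraction for the supremum norm. It preserves the continuous, nonnegative, nonincreasing functions. So there is a solution $m\ge0$.

Let $T(a,b,c):=1-ab-bc+ac$. By the equation for $m$,

$$\int_0^{\pi/2}\!\!\int_0^\pi m(t)\,T\bigl(X(\theta-t),X(\theta),X(\theta+t)\bigr)\,d\theta\,dt=\int_0^{\pi/2}m(t)\bigl(\pi-2\Gamma(t)+\Gamma(2t)\bigr)dt=\pi\!\int_0^{\pi/2}\!m-2|z|^2 .$$

At $x=(1,\dots,1)$ the integrand on the left vanishes almost everywhere. The right side is therefore $2f$.

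Since $T$ is affine in each argument, each value of $T$ in the integrand is a convex combination of functions $T(\pm x_j,\pm x_k,\pm x_l)$. These take only the values $0$ and $4$, so they satisfy $T=T^2/4\in\Sigma_2$. Hence $L(f)\ge0$ for every $L$ feasible in $\mathbb{Q}_2$. ∎

### 5.2 Problems with integer data

Let $A$ be psd of rank at most $r$, with integer entries of absolute value at most $W$. Then $p^*$ is an integer and $p^*\le n^2W$. By Theorem 3.4,

$$\lfloor\sup\mathbb{Q}_i\rfloor=p^*\qquad\text{whenever } i\ge Cr\log^4(2r)\log(2nW).$$

Conversely, let $r\ge4$ and $n\ge Cr$. Padding the matrix of Theorem 4.2 with zeros gives an instance with $W\le256n^8$ on which this equality fails for all $i\le c\,r\log(n/r)$.

Thus, for fixed $r\ge4$ and integer entries bounded by $256n^8$, the order needed in the worst case to recover the optimal value by rounding is $\Theta(\log n)$.

### 5.3 Matrices that are close to low rank

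Let $A$ be any psd matrix, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, and let $A_r$ be its spectral truncation of rank $r<n$. Then $A_r\preceq A\preceq A_r+\lambda_{r+1}I$. Applying Theorem 3.4 to $A_r$ gives

$$\sup\mathbb{Q}_i\le(1+\varepsilon)p^*+n\lambda_{r+1}\qquad\text{for } 0<\varepsilon\le\tfrac12,\quad i\ge Cr\log^4(2r)\log(1/\varepsilon).$$

### 5.4 Other semidefinite relaxations

The obstruction in rank four is not specific to $\{\mathbb{Q}_i\}$. Let $g\ge0$ be a function on a cube of fixed dimension $m$, with $g\notin\Sigma_i$. Lee, Raghavendra and Steurer [15, Theorem 1.8] prove that the matrix $(g(x_S))_{S,x}$, indexed by the $m$-subsets $S$ of $\{1,\dots,n\}$ and the points $x\in\{-1,1\}^n$, has psd rank at least $c_g(n/\log n)^{i/2}$.

By Theorem 4.2, for every $i$ we may take $g=p^*-x'Ax$ with $A$ psd of rank at most four. Each function $g(x_S)$ is then the slack of a problem (1) of rank at most four. Consider LMI relaxations of $\operatorname{conv}\{xx'\mid x\in\{-1,1\}^n\}$ whose feasible sets depend only on $n$. By the factorization theorem for such lifts [7], no family of them of polynomial size is exact on all psd objectives of rank four.

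## 6 Conclusion

For psd objectives of rank $r$, the relaxations $\mathbb{Q}_i$ converge exponentially fast, uniformly in the number of variables and in the data. For $r\ge4$ the exponent is $i/r$ up to a factor $\log^4(2r)$, and no fixed order is exact. For $r\le2$, the second order is exact.

The constants have not been optimized. In particular, the instances of Section 4 are far too large to conflict with the experiments in [12]. It remains open whether the factor $\log^4(2r)$ can be removed, and whether some fixed order is exact for all problems of rank three.

## References

[1] K. Allemand, K. Fukuda, T.M. Liebling and E. Steiner, *A polynomial case of unconstrained zero-one quadratic optimization*, Math. Program. **91** (2001), 49–52.

[2] P. Awasthi, M.-F. Balcan and P.M. Long, *The power of localization for efficiently learning linear separators with noise*, J. ACM **63** (2017), article 50.

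[3] B. Barak, P. Raghavendra and D. Steurer, *Rounding semidefinite programming hierarchies via global correlation*, Proc. FOCS, 2011.

[4] M. Bun and N. Voronova, *Approximate degree lower bounds for oracle identification problems*, Proc. TQC, 2023.

[5] H. Fawzi, J. Saunderson and P.A. Parrilo, *Sparse sums of squares on finite abelian groups and improved semidefinite lifts*, Math. Program. **160** (2016), 149–191.

[6] J.-A. Ferrez, K. Fukuda and T.M. Liebling, *Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm*, European J. Oper. Res. **166** (2005), 35–50.

[7] J. Gouveia, P.A. Parrilo and R.R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res. **38** (2013), 248–264.

[8] D. Grigoriev, *Complexity of Positivstellensatz proofs for the knapsack*, Comput. Complexity **10** (2001), 139–154.

[9] V. Guruswami and A.K. Sinop, *Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives*, arXiv:1104.4746, 2011.

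[10] P. Høyer, J. Neerbek and Y. Shi, *Quantum complexities of ordered searching, sorting, and element distinctness*, Algorithmica **34** (2002), 429–448.

[11] R. Johnson and T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, Proc. NIPS, 2013.

[12] J.B. Lasserre, *Convergent LMI relaxations for nonconvex quadratic programs*, Proc. 39th IEEE Conference on Decision and Control, 2000.

[13] M. Laurent, *Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope*, Math. Oper. Res. **28** (2003), 871–883.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer-Verlag, Berlin, 1991.

[15] J.R. Lee, P. Raghavendra and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, Proc. STOC, 2015.

[16] Yu. Nesterov, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw. **9** (1998), 141–160.

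[17] M. Rudelson and R. Vershynin, *On sparse reconstruction from Fourier and Gaussian measurements*, Comm. Pure Appl. Math. **61** (2008), 1025–1045.

[18] L. Slot and M. Laurent, *Sum-of-squares hierarchies for binary polynomial optimization*, Math. Program. **197** (2023), 621–660.

[19] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist. **36** (1965), 423–439.

[20] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas and J. Vera, *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638, 2026.
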